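# A Short Proof for Universal Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Dong and Yi that the mean of an unknown continuous distribution over $\mathbb R$ can be estimated under pure differential privacy with no prior bound on its mean or variance. The estimator calls the exponential mechanism twice on a fixed finite set, and the Laplace mechanism once. It needs no sparse vector technique, no amplification by subsampling, and no search for a bucket size. We recover the theorem in full, for every failure probability. We also strengthen it: the width of the highest density region, which can be arbitrarily small, is replaced by the interquartile range. The same two subroutines give their theorem on variance estimation.

## 1 Introduction

Estimating a mean from samples is among the most basic tasks in statistics. Let $\mathcal P$ be a continuous distribution over $\mathbb R$ with CDF $F$, mean $\mu$, variance $\sigma^2<\infty$, and interquartile range
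$$\mathrm{IQR}=F^{-1}(3/4)-F^{-1}(1/4).$$
The average of a sample $D\sim\mathcal P^n$ estimates $\mu$ with error $O(\sigma/\sqrt n)$, and computing it requires no knowledge of $\mathcal P$.

This is harder to achieve under *pure differential privacy*. A mechanism $\mathcal M$ is $\varepsilon$-DP if
$$\Pr[\mathcal M(D)\in\mathcal S]\le e^{\varepsilon}\Pr[\mathcal M(D')\in\mathcal S]$$
for all measurable $\mathcal S$ and all $D,D'\in\mathbb R^n$ that differ in one record. Earlier $\varepsilon$-DP estimators, such as [KV18, KSU20], take bounds on the location and scale of $\mathcal P$ as input. Dong and Yi [DY23] gave the first *universal* one, which takes no such input.

Their construction has several layers. It pairs up the samples and runs the sparse vector technique (SVT) twice to find a bucket size. It then discretizes the line and draws a subsample. Two more runs of SVT and a private median produce a clipping range for the subsample, and the analysis must transfer that range back to the full sample. In this paper we reach the same guarantee without selecting a clipping range. Table 1 compares the two proofs.

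| | [DY23] | This paper |
|---|---|---|
| Runs of SVT | 4 | 0 |
| Runs of the exponential mechanism | 1 | 2 |
| Runs of the Laplace mechanism | 1 | 1 (vector-valued) |
| Pairing of samples | yes | no |
| Data-dependent discretization | yes | no |
| Subsampling and privacy amplification | yes | no |
| Smallest scale in the bounds | $\varphi(1/16)$ | $\mathrm{IQR}$ |

*Table 1: Ingredients of the two universal mean estimators.*

### 1.1 Our Results and Comparison to Prior Work

Throughout, $0<\varepsilon,\beta<1$. As in [DY23], $\log x$ means $\ln\max\{x,e\}$. The results involve three quantities from that paper.

- $\varphi(1/16)$ is the infimum of the lengths of intervals of mass at least $1/16$.
- $\gamma(m,\beta)$ is the infimum of all $\lambda$ such that $m$ independent samples satisfy $\Pr[\max_iX_i-\min_iX_i\ge\lambda]\le\beta$. A non-integer $m$ is rounded down.
- $B(\xi)=\mathsf E[(X-\mu+\xi)\mathbb I(X<\mu-\xi)]+\mathsf E[(X-\mu-\xi)\mathbb I(X>\mu+\xi)]$ is the signed bias of clipping $X\sim\mathcal P$ to $[\mu-\xi,\mu+\xi]$. It is written $\mathsf E[X<\mu-\xi]+\mathsf E[X>\mu+\xi]$ in [DY23].

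#### 1.1.1 Statistical Mean Estimation

The theorem we reprove is the following.

**Theorem 1.1** ([DY23, Theorems 1.6 and 4.5]). *Given $\varepsilon,\beta$, there is an $\varepsilon$-DP mechanism with the following property for every $\mathcal P$. Let $\gamma=\gamma(\varepsilon n,\beta/9)$ and $\varphi=\varphi(1/16)$. If*
$$n>\frac c\varepsilon\left(\log\log\frac1\varphi+\log\log\mathrm{IQR}+\log\frac1\beta+\log\frac{|\mu|+\sigma+\gamma}{\varphi}\right)$$
*for a universal constant $c$, then on $D\sim\mathcal P^n$, with probability at least $1-\beta$, its output satisfies*
$$|\tilde\mu-\mu|=O\left(\min_{\xi\ge10\gamma+2\sigma}\left(|B(\xi)|+\frac{\xi}{\varepsilon n}\log\Big(\frac1\beta\log\frac\gamma\varphi\Big)\right)+\sigma\sqrt{\frac{\log(1/\beta)}n}\right).$$

Our argument gives somewhat more.

**Theorem 1.2** (Theorem 4.2). *Theorem 1.1 holds with $\varphi$ replaced by $\mathrm{IQR}$ everywhere, and with the minimum taken over all $\xi\ge\gamma+2\sigma$.*

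The interval between the quartiles has mass $1/2$, so $\varphi\le\mathrm{IQR}$. Hence Theorem 1.2 implies Theorem 1.1.

The gap can be arbitrarily large. Mix a standard Gaussian, with weight $7/8$, and the uniform distribution on $[0,\eta]$, with weight $1/8$. As $\eta\to0$, the sample size required by Theorem 1.1 diverges, while that required by Theorem 1.2 stays bounded.

The proof rests on three observations.

1. **A finite grid suffices.** A rough location and scale can be read from two quantiles with rank error $n/32$. At that accuracy the exponential mechanism can afford $e^{\Omega(\varepsilon n)}$ candidates. Under the hypothesis on $n$, one fixed geometric grid of this size is both wide enough and fine enough for $\mathcal P$.
2. **Thresholding replaces the clipping range.** We split the line into dyadic shells around the rough location, release a noisy sum for each shell, and discard the small sums. Distant shells are discarded automatically, and the errors of the other shells form a geometric series.
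3. **Outliers can be counted as noise.** By Markov's inequality, with high probability at most $1/\varepsilon$ samples lie farther than $\gamma$ from the median. Their effect on a shell sum is no larger than the scale of its noise.

#### 1.1.2 Variance Estimation

Applying the same subroutines to squared differences gives the corresponding result for $\sigma^2$.

**Theorem 1.3** (Theorem 5.1, informal). *The universal variance guarantee [DY23, Theorem 5.2] also holds with $\varphi(1/16)$ replaced by $\mathrm{IQR}$.*

### 1.2 Other Related Work

The closest technique is that of Dong, Luo, Fanti, Shi and Yi [DLF+24, Section 5], from whom we take the idea of noisy sums over dyadic shells. They sum integers from a known range $\{0,\dots,U\}$ in the shuffle model, keeping all shells up to the last one that passes a threshold depending on $U$. We use signed sums around a private center, let the threshold grow with the index of the shell, and raise it to absorb outliers. We also treat each shell separately, by hard thresholding in the sense of Donoho and Johnstone [DJ94]. Thresholded histograms on a logarithmic scale appear earlier in [WZL+20], and the role of $1/\varepsilon$ outliers in clipping appears in [AKMV19].

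Using two quantiles from the exponential mechanism to locate and scale the data goes back to Smith [Smi11], on a bounded domain. Durfee [Dur23] searches a geometric grid with SVT. Ramsay and Spicker [RS25] build a winsorized mean on his method. Their estimator takes range and grid parameters that must suit $\mathcal P$, and they note that the range may grow with $n$. Our last step, Bernstein's inequality for the sample clipped around $\mu$, is the same as in [DY23].

Our contribution is to combine these ideas into a proof of the full theorem, and to remove $\varphi$. We know of no earlier proof of Theorem 1.1 besides the original one, and we use no result of [DY23].

### 1.3 Open Problems

We have not optimized constants, and we do not know how the estimator performs at moderate sample sizes. We also do not revisit the IQR estimator or the integer-domain results of [DY23]. It would be interesting to see whether a fixed grid shortens those arguments too.

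### 1.4 Organization

Section 2 lists the standard tools. Section 3 defines the estimator and analyzes it on a fixed dataset. Section 4 passes to random samples and completes the proof of the main theorem. Section 5 treats the variance.

## 2 Preliminaries

### 2.1 Notation

We write $[a\pm r]=[a-r,a+r]$, and $|K|$ for the length of a closed interval $K$. The point of $K$ nearest to $x$ is $\mathrm{Clip}(x,K)$. For $D=(X_1,\dots,X_n)$, let
$$\mu(D)=\frac1n\sum_iX_i,\qquad \mathrm{ClippedMean}(D,K)=\frac1n\sum_i\mathrm{Clip}(X_i,K).$$
Points of $D$ are counted with multiplicity. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

Letting $\lambda$ decrease to $\gamma(m,\beta)$ in its definition shows that $m$ independent samples satisfy
$$\Pr\Big[\max_iX_i-\min_iX_i>\gamma(m,\beta)\Big]\le\beta.\tag{1}$$

### 2.2 Differential Privacy

Post-processing preserves $\varepsilon$-DP, and privacy parameters add under adaptive composition [DR14]. We use two standard mechanisms.

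**Lemma 2.1** (Laplace mechanism [DMNS06]). *Suppose that changing one record moves a vector $Q(D)$ by at most $\Delta$ in $\ell_1$ norm. Then adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to each coordinate is $\varepsilon$-DP. The noise satisfies $\Pr[|\mathrm{Lap}(b)|>bt]=e^{-t}$ for $t\ge0$.*

**Lemma 2.2** (Exponential mechanism [MT07]). *Let $y$ range over a fixed finite set, and suppose that changing one record changes each $\mathrm{loss}(D,y)$ by at most $1$. Then drawing $y$ with probability proportional to $\exp(-\varepsilon\cdot\mathrm{loss}(D,y)/2)$ is $\varepsilon$-DP.*

### 2.3 Inequalities

**Lemma 2.3** (Bernstein's inequality; see [BLM13, Chapter 2]). *Let $Y_1,\dots,Y_n$ be i.i.d., with variance at most $V$ and values in an interval of length $b$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\Big|\frac1n\sum_iY_i-\mathsf EY_1\Big|\le\sqrt{\frac{2V\ln(2/\delta)}n}+\frac{b\ln(2/\delta)}n.$$

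In particular, once $n$ exceeds a large constant times $\log(1/\delta)$, the fraction of samples in a fixed set is within $1/32$ of the mass of that set with probability at least $1-\delta$.

## 3 Problems in the Empirical Setting

In this section $D\in\mathbb R^n$ is fixed, and probabilities refer only to the randomness of the mechanisms. We describe two subroutines, each of which is $(\varepsilon/3)$-DP, and then combine them.

### 3.1 Estimate Quantiles on a Fixed Grid

Let $M=\lceil e^{\varepsilon n/800}\rceil$. The points $\pm e^{k/M}$, for integers $|k|\le M^2$, cut $\mathbb R$ into $4M^2+3$ closed intervals, which we call *cells*. They are the central cell $[-e^{-M},e^{-M}]$, the two half-lines beyond $\pm e^M$, and cells of the form $\pm[g,ge^{1/M}]$ with $g>0$.

For a cell $C$, let $\mathrm{left}(C)$ and $\mathrm{right}(C)$ be the numbers of points of $D$ strictly to its left and strictly to its right.

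> **Algorithm 1:** $\mathtt{GridQuantile}(D,q)$, for $0<q<1$.
>
> 1. Let $\mathrm{loss}(C)=\max\{\mathrm{left}(C)-qn,\ \mathrm{right}(C)-(1-q)n\}$.
> 2. Return a cell $C$ drawn with probability proportional to $\exp(-\varepsilon\cdot\mathrm{loss}(C)/6)$.

By Lemma 2.2, this is $(\varepsilon/3)$-DP. The next two lemmas bound its rank error and the length of the cells.

**Lemma 3.1.** *With probability at least $1-28e^{-\varepsilon n/400}$, the returned cell satisfies*
$$\mathrm{left}(C)<\Big(q+\frac1{32}\Big)n\qquad\text{and}\qquad\mathrm{right}(C)<\Big(1-q+\frac1{32}\Big)n.$$

*Proof.* A cell containing the $\lceil qn\rceil$-th smallest point has loss at most $0$, so the total weight is at least $1$. A cell violating the conclusion has weight at most $e^{-\varepsilon n/192}$. There are at most $7M^2\le28e^{\varepsilon n/400}$ cells. ∎

**Lemma 3.2.** *If $0<s\le2R$ and $M\ge2R/s+|\ln s|$, then every cell that meets $[-R,R]$ has length at most $s$.*

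*Proof.* Since $\ln R=\ln(R/s)+\ln s<M$, the half-lines miss $[-R,R]$. Since $M\ge1+|\ln s|$, the central cell has length $2e^{-M}\le s$. Any other cell meeting $[-R,R]$ has $g\le R$, so its length is at most $R(e^{1/M}-1)\le2R/M\le s$. ∎

### 3.2 Estimate Sums over Shells

The second subroutine takes a center $a$, a scale $w>0$, and a number of shells $N\ge1$. Put $r_j=2^jw$. The first shell is $A_1=[a\pm r_1]$, and $A_j=[a\pm r_j]\setminus[a\pm r_{j-1}]$ for $j\ge2$.

> **Algorithm 2:** $\mathtt{ShellMean}(D,a,w,N)$.
>
> 1. For $j=1,\dots,N$, using independent noise, let
> $$S_j=\sum_{i:X_i\in A_j}\frac{X_i-a}{r_j},\qquad\tilde S_j=S_j+\mathrm{Lap}\Big(\frac6\varepsilon\Big),\qquad\tau_j=\frac1\varepsilon+\frac6\varepsilon\ln\frac{8j^2}\beta.$$
> 2. Return $a+\frac1n\sum_{j=1}^Nr_j\,\tilde S_j\,\mathbb I(|\tilde S_j|>\tau_j)$.

Each record contributes to at most one $S_j$, and contributes at most $1$ in absolute value. So the vector $(S_j)$ has $\ell_1$ sensitivity at most $2$, and the algorithm is $(\varepsilon/3)$-DP by Lemma 2.1. The interval $K$ and radius $\rho$ in the following lemma are used only in the analysis.

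**Lemma 3.3.** *Suppose that $w\le\rho\le2^Nw$, and that a closed interval $K\subseteq[a\pm\rho]$ contains all but at most $1/\varepsilon$ points of $D$. Then with probability at least $1-\beta/4$, the output of $\mathtt{ShellMean}$ differs from $\mathrm{ClippedMean}(D,K)$ by*
$$O\left(\frac\rho{\varepsilon n}\log\Big(\frac1\beta\log\frac\rho w\Big)\right).$$

*Proof.* Let $J$ be the least positive integer with $r_J\ge\rho$. Then $J\le N$ and $r_J\le2\rho$.

Form $D^*$ from $D$ by moving every point outside $K$ to $a$, and let $S_j^*$ be its shell sums. A moved point now contributes zero, so $|S_j-S_j^*|\le1/\varepsilon$. All of $D^*$ lies in $[a\pm r_J]$, so
$$S_j^*=0\ \text{ for }j>J,\qquad\mu(D^*)=a+\frac1n\sum_{j\le J}r_jS_j^*.$$

By the Laplace tail bound, with probability at least $1-\sum_j\beta/(8j^2)\ge1-\beta/4$,
$$|\tilde S_j-S_j^*|\le\tau_j\quad\text{for all }j.$$
On this event every shell with $j>J$ is discarded. For $j\le J$, either $\tilde S_j$ is kept and is within $\tau_j$ of $S_j^*$, or it is discarded and $|S_j^*|\le2\tau_j$. The output therefore differs from $\mu(D^*)$ by at most
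$$\frac1n\sum_{j\le J}2r_j\tau_j\le\frac{4r_J\tau_J}n\le\frac{8\rho\tau_J}n.$$
This has the claimed order, because $J\le\log_2(2\rho/w)$.

Finally, $D^*$ differs from the dataset clipped to $K$ in at most $1/\varepsilon$ points, each by at most $\rho$. This adds at most $\rho/(\varepsilon n)$. ∎

### 3.3 Mean Estimation

The estimator takes its center and scale from two grid quantiles.

> **Algorithm 3:** $\mathtt{UniversalMean}(D)$.
>
> 1. $C_1=\mathtt{GridQuantile}(D,1/8)$ and $C_2=\mathtt{GridQuantile}(D,7/8)$.
> 2. $a=\inf C_1$, $\ b=\sup C_2$, and $w=b-a$.
> 3. If $0<w<\infty$, return $\tilde\mu=\mathtt{ShellMean}(D,a,w,n)$. Otherwise return $\tilde\mu=0$.

It composes three $(\varepsilon/3)$-DP steps, so it is $\varepsilon$-DP on all inputs. It is accurate whenever the data have few outliers and some spread.

**Theorem 3.4.** *Suppose that*

- *a closed interval $K\subseteq[-R,R]$ contains all but at most $1/\varepsilon$ points of $D$;*
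- *for some $u$ and $s>0$, at least $n/5$ points are $\le u$ and at least $n/5$ points are $\ge u+s$.*

*If $n>\frac{c_0}\varepsilon\big(\log\frac1\beta+\log|\ln s|+\log\frac Rs\big)$ for a universal constant $c_0$, then with probability at least $1-\beta/2$,*
$$|\tilde\mu-\mathrm{ClippedMean}(D,K)|=O\left(\frac{|K|}{\varepsilon n}\log\Big(\frac1\beta\log\frac{|K|}s\Big)\right).$$

*Proof.* For large $c_0$, the hypothesis on $n$ gives
$$\frac1\varepsilon\le\frac n{32},\qquad56e^{-\varepsilon n/400}\le\frac\beta4,\qquad M\ge\frac{2R}s+|\ln s|,\qquad2^ns\ge6R.$$
As $1/\varepsilon<n/5$, the interval $K$ contains a point $\le u$ and a point $\ge u+s$. Thus $s\le|K|\le2R$. With probability at least $1-\beta/4$, the conclusion of Lemma 3.1 holds for both $C_1$ and $C_2$. Fix such cells.

*The scale is not too small.* Fewer than $5n/32<n/5$ points lie strictly left of $a$, so $a\le u$. Symmetrically, $b\ge u+s$. Hence $w\ge s$.

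*The scale is not too large.* Each of the two cells has fewer than $29n/32$ points on either side of it, whereas $K$ holds at least $31n/32$ points. So both cells meet $K$. By Lemma 3.2, $a$ and $b$ are within $s\le|K|$ of $K$.

With $\rho=3|K|$, we now have $K\subseteq[a\pm\rho]$ and $s\le w\le\rho\le6R\le2^nw$. Lemma 3.3 gives the bound, with a further failure probability of at most $\beta/4$. ∎

**Running time.** The grid never has to be listed. The cell and the shell of a point are each found by taking a logarithm. After sorting $D$, the cells fall into $O(n)$ runs of consecutive cells with equal loss. Algorithm 1 can draw a run according to its total weight, and then a uniform cell in that run. So Algorithm 3 takes $O(n\log n)$ time when real arithmetic, exponentials, logarithms, rounding and uniform sampling have unit cost.

## 4 Statistical Mean Estimation

We now run Algorithm 3, unchanged, on $D\sim\mathcal P^n$. In this section $\gamma=\gamma(\varepsilon n,\beta/9)$ and $K=[\nu\pm\gamma]$, where $\nu$ is a median of $\mathcal P$.

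### 4.1 General Algorithm and Error Analysis

We first check that $K$ has few outliers.

**Lemma 4.1.** *If $\varepsilon n\ge14$, then with probability at least $1-\beta/3$, at most $1/\varepsilon$ points of $D$ lie outside $K$.*

*Proof.* Let $p=\Pr[X\notin K]$, and consider $m=\lfloor\varepsilon n\rfloor$ independent samples. With probability $1-(1-p)^{m-1}$, one of the first $m-1$ falls outside $K$. Given this, the last sample falls on the opposite side of $\nu$ from the first such outlier with probability $1/2$. The two are then more than $\gamma$ apart. By (1),
$$\tfrac12\big(1-(1-p)^{m-1}\big)\le\beta/9.$$
Hence $(m-1)p\le-\ln(1-2\beta/9)\le2\beta/7$. Since $m-1\ge\varepsilon n-2\ge6\varepsilon n/7$, the expected number of points of $D$ outside $K$ is $np\le\beta/(3\varepsilon)$. Apply Markov's inequality. ∎

**Theorem 4.2.** *There is a universal constant $c$ such that, for every $\mathcal P$, if*
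$$n>\frac c\varepsilon\left(\log\log\frac1{\mathrm{IQR}}+\log\log\mathrm{IQR}+\log\frac1\beta+\log\frac{|\mu|+\sigma+\gamma}{\mathrm{IQR}}\right),$$
*then on $D\sim\mathcal P^n$, with probability at least $1-\beta$, the $\varepsilon$-DP mechanism $\mathtt{UniversalMean}$ satisfies*
$$|\tilde\mu-\mu|=O\left(\min_{\xi\ge\gamma+2\sigma}\left(|B(\xi)|+\frac\xi{\varepsilon n}\log\Big(\frac1\beta\log\frac\gamma{\mathrm{IQR}}\Big)\right)+\sigma\sqrt{\frac{\log(1/\beta)}n}\right).$$

In the condition on $n$, the two double logarithms ensure that the grid reaches the scale of $\mathcal P$. The last term ensures that the grid is fine enough where $\mathcal P$ is located. In the error, $\log(\gamma/\mathrm{IQR})$ bounds, up to a constant, the number of shells needed to cover $K$.

*Proof.* The expression being minimized is continuous in $\xi$, tends to infinity, and does not depend on $D$. Fix a minimizer $\xi$ and let $I=[\mu\pm\xi]$. Chebyshev's inequality gives $|\nu-\mu|\le2\sigma$, so $K\subseteq I$. We pass from $\tilde\mu$ to $\mu$ in three steps.

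First, apply Theorem 3.4 with
$$R=|\mu|+2\sigma+\gamma,\qquad u=F^{-1}(1/4),\qquad s=\mathrm{IQR}.$$
Its first hypothesis fails with probability at most $\beta/3$, by Lemma 4.1. The half-lines $(-\infty,u]$ and $[u+s,\infty)$ each have mass $1/4$, so its second hypothesis fails with probability at most $\beta/12$, by Lemma 2.3. Its condition on $n$ holds for large $c$, because $\log|\ln s|\le\log\log s+\log\log(1/s)$. So, except with a further probability $\beta/2$,
$$|\tilde\mu-\mathrm{ClippedMean}(D,K)|=O\left(\frac\gamma{\varepsilon n}\log\Big(\frac1\beta\log\frac\gamma{\mathrm{IQR}}\Big)\right).\tag{2}$$

Second, clipping to $K$ and clipping to $I$ agree on $K$, and differ by at most $2\xi$ elsewhere. On the event of Lemma 4.1, therefore,
$$|\mathrm{ClippedMean}(D,K)-\mathrm{ClippedMean}(D,I)|\le\frac{2\xi}{\varepsilon n}.\tag{3}$$

Third, the variables $Y_i=\mathrm{Clip}(X_i,I)$ are i.i.d., take values in $I$, and have mean $\mu-B(\xi)$. Their variance is at most $\mathsf E(Y_i-\mu)^2\le\sigma^2$. By Lemma 2.3, except with probability $\beta/12$,
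$$|\mathrm{ClippedMean}(D,I)-\mu|\le|B(\xi)|+O\left(\sigma\sqrt{\frac{\log(1/\beta)}n}+\frac{\xi\log(1/\beta)}n\right).\tag{4}$$

The failure probabilities sum to $\beta/3+\beta/12+\beta/2+\beta/12=\beta$. Adding (2), (3) and (4), and using $\gamma\le\xi$ and $\varepsilon<1$, gives the bound. ∎

This proves Theorem 1.2, and with it Theorem 1.1.

### 4.2 Error Bounds for Specific Distribution Families

The rates derived in [DY23] follow by choosing $\xi$. Take $\beta=1/3$, and let $n$ be as in Theorem 4.2.

**Gaussian distributions.** Here $B(\xi)=0$ by symmetry, $\mathrm{IQR}=\Theta(\sigma)$, and $\gamma=O(\sigma\sqrt{\log(\varepsilon n)})$. With $\xi=\gamma+2\sigma$, the error is
$$O\left(\frac\sigma{\sqrt n}+\frac{\sigma\sqrt{\log(\varepsilon n)}}{\varepsilon n}\log\log\log(\varepsilon n)\right).$$

**Heavy-tailed distributions.** Suppose that $\mu_k=\mathsf E|X-\mu|^k$ is finite for some $k\ge2$. Markov's inequality and a union bound give $\gamma\le2(27\varepsilon n\mu_k)^{1/k}$. Also $\sigma\le\mu_k^{1/k}$ and $|B(\xi)|\le\mu_k/\xi^{k-1}$. With $\xi=13(\varepsilon n\mu_k)^{1/k}$, the error is
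$$O\left(\frac\sigma{\sqrt n}+\frac{\mu_k^{1/k}}{(\varepsilon n)^{1-1/k}}\log\log\frac{(\varepsilon n\mu_k)^{1/k}}{\mathrm{IQR}}\right).$$

## 5 Statistical Variance Estimation

Like [DY23], we use the standard reduction to $Z=(X-X')^2$, where $X,X'\sim\mathcal P$ are independent. It has $\mathsf EZ=2\sigma^2$ and $\mathsf EZ^2\le16\mu_4$. The center can now be $0$, so one quantile is enough. Both subroutines below run with sample size $n'=\lfloor n/2\rfloor$ in place of $n$.

> **Algorithm 4:** $\mathtt{UniversalVariance}(D)$.
>
> 1. $H=\big((X_{2i-1}-X_{2i})^2\big)_{i\le n'}$.
> 2. $C=\mathtt{GridQuantile}(H,7/8)$ and $w=\sup C$.
> 3. If $0<w<\infty$, return $\tilde\sigma^2=\frac12\mathtt{ShellMean}(H,0,w,\infty)$. Otherwise return $\tilde\sigma^2=0$.

We take $N=\infty$ because the hypothesis below does not bound $\gamma/\mathrm{IQR}$, and we make no claim about running time here. Only finitely many $S_j$ are nonzero, so by the Borel–Cantelli lemma almost surely only finitely many shells are kept. On neighboring inputs, all but at most two of the independent coordinates $\tilde S_j$ have the same law. Hence $\mathtt{ShellMean}$ remains $(\varepsilon/3)$-DP, and Algorithm 4 is $\varepsilon$-DP. The proof of Lemma 3.3 applies unchanged.

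**Theorem 5.1.** *Let $\mu_4<\infty$ and $\gamma=\gamma(\varepsilon n,\beta/7)$. If*
$$n>\frac c\varepsilon\left(\log\log\frac1{\mathrm{IQR}}+\log\log\mathrm{IQR}+\log\frac1\beta\right)$$
*for a universal constant $c$, then on $D\sim\mathcal P^n$, with probability at least $1-\beta$,*
$$|\tilde\sigma^2-\sigma^2|=O\left(\min_{\xi\ge\gamma^2+2\sigma^2}\left(\mathsf E(Z-2\sigma^2-\xi)_++\frac\xi{\varepsilon n}\log\Big(\frac1\beta\log\frac\gamma{\mathrm{IQR}}\Big)\right)+\sqrt{\frac{\mu_4\log(1/\beta)}n}\right).$$

*Proof.* Fix a minimizer $\xi$, and let $K=[0,\gamma^2]$ and $I=[0,2\sigma^2+\xi]$. Then $K\subseteq I$ and $|I|\le2\xi$. For large $c$, we have $1/\varepsilon\le n'/32$ and $M\ge4|\ln\mathrm{IQR}|+4$.

*Outliers.* Let $p=\Pr[Z>\gamma^2]$. A sample of size $\lfloor\varepsilon n\rfloor$ contains at least $\varepsilon n/3$ disjoint pairs. So (1) gives $(1-p)^{\varepsilon n/3}\ge1-\beta/7$, and hence $p\,\varepsilon n/3\le\beta/6$. Thus $n'p\le\beta/(4\varepsilon)$. Except with probability $\beta/4$, at most $1/\varepsilon$ points of $H$ lie outside $K$.

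*Spread.* Given $X'$, one of the two outer quarters of $\mathcal P$ lies at distance at least $\mathrm{IQR}/2$ from it. Hence $\Pr[Z\ge\mathrm{IQR}^2/4]\ge1/4$. By Lemma 2.3, except with probability $\beta/8$, at least $n'/5$ points of $H$ are $\ge\mathrm{IQR}^2/4$.

Except with a further probability $\beta/8$, the conclusion of Lemma 3.1 holds. As in the proof of Theorem 3.4, the cell $C$ then meets $K$, and $w\ge\mathrm{IQR}^2/4>e^{-M}$. This leaves two cases.

If $C=[e^M,\infty)$, then $\gamma^2\ge e^M$. So $\gamma/\mathrm{IQR}\ge e^{M/4}$ and $\log\log(\gamma/\mathrm{IQR})=\Omega(\varepsilon n)$. The claimed bound is then $\Omega(\xi)$, and the output $0$ meets it because $\sigma^2\le\xi$.

Otherwise $C=[g,ge^{1/M}]$ with $g\le\gamma^2$, so $w\le e\gamma^2$. Apply Lemma 3.3 with $\rho=e\gamma^2$. Except with probability $\beta/4$,
$$|2\tilde\sigma^2-\mathrm{ClippedMean}(H,K)|=O\left(\frac{\gamma^2}{\varepsilon n}\log\Big(\frac1\beta\log\frac\gamma{\mathrm{IQR}}\Big)\right).$$
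Replacing $K$ by $I$ changes the clipped mean by at most $2\xi/(\varepsilon n')$. The variable $\mathrm{Clip}(Z,I)$ has mean $2\sigma^2-\mathsf E(Z-2\sigma^2-\xi)_+$ and variance at most $16\mu_4$. By Lemma 2.3, except with probability $\beta/4$, $\mathrm{ClippedMean}(H,I)$ differs from this mean by
$$O\left(\sqrt{\frac{\mu_4\log(1/\beta)}n}+\frac{\xi\log(1/\beta)}n\right).$$
The errors add up to the claimed bound, and the failure probabilities add up to $\beta$. ∎
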